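# Parking 3-sphere swimmer

Claude

*Autonomous unpublished manuscript*

## Energy minimizing strokes of the exact dynamics for small displacements

**Abstract.** The parking 3-sphere swimmer ($\mathsf{sPr}_3$) consists of three equal balls that slide along three coplanar arms in a Stokes fluid. Alouges and Di Fratta proved that its optimal strokes are ellipses, once dynamics and energy are truncated at leading order. We treat the problem without truncation, for strokes that start and end with three equal arms and produce a small prescribed displacement. Under the nondegeneracy condition that the truncated theory also needs, we show that the exact minimizers are close to those ellipses, and we obtain the next term of the minimal energy. We then count the minimizers, for every ratio of ball radius to arm length outside a discrete set, and in particular for all sufficiently long arms. The truncated problem has a circle of solutions. The exact one has three for pure rotations, two on finitely many thin surfaces of displacements, and one for every other small displacement.

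## 1. Introduction

At low Reynolds number inertia plays no role, and the displacement of a swimmer depends only on the closed curve, or *stroke*, that it describes in its space of shapes [Pur77]. Since Lighthill [Lig52], strokes have been compared by the energy they dissipate. Finding the cheapest stroke with a given displacement is an isoholonomic problem in the sense of [Mon90]. Its coefficients come from an exterior Stokes problem and are rarely known in closed form.

The swimmer $\mathsf{sPr}_3$ was proposed in [LM09]. Its controllability was proved in [ADH+13], where optimal strokes were also computed numerically. General existence results for optimal strokes are given in [CGM19]. Alouges and Di Fratta [ADF18, Theorem 12] replaced the energy and the displacement by their quadratic parts and showed that the minimizers of the resulting problem are ellipses. They evaluated the coefficients for long arms in [ADF20]. The same truncation has been analyzed for multi-link swimmers [ADG+19] and for the 4-sphere swimmer [ALW22].

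The truncated problem for $\mathsf{sPr}_3$ is degenerate. For each nonzero displacement, a whole circle of optimal ellipses passes through the initial shape. The truncation therefore cannot tell which of them approximates an optimal stroke of the real swimmer, or how many optimal strokes there are.

In sub-Riemannian language, the truncation is the nilpotent problem with growth vector $(3,6)$, whose cut locus is known [Mya02, MM16]. The effect of the terms beyond the nilpotent approximation is well understood for contact structures in dimension three, which correspond to two shape variables and one position variable [Agr96, EGK96, BGR18]. That theory was applied to the copepod swimmer in [BBNR19], and contact structures of higher dimension are considered in [Sac18]. We know of no such analysis for three shape variables and three position variables.

Our purpose is to solve the *exact* problem for $\mathsf{sPr}_3$, for small displacements and an initial shape with equal arms. There are two main results.

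Theorem 6 assumes only that the truncated system can produce every displacement, as [ADF18] does. It justifies the ellipses and gives the next term of the minimal energy. This term is governed by a tangent vector field $V$ on the sphere of directions of displacement. Away from the zeros of $V$ the optimal stroke is unique, and $V$ singles out the ellipse that it follows.

Theorem 7 covers all directions, including those near the zeros of $V$. It gives the exact number of optimal strokes, which is one, two or three. It holds when the ratio of radius to arm length avoids a discrete set, and all sufficiently small ratios avoid that set. Both theorems concern the full Stokes equations.

The proof is a Lyapunov–Schmidt reduction to a function on a circle. From the contact theory cited above we borrow the principle that a second harmonic decides the number of minimizers, and that a third harmonic does so when the second vanishes. Here there is also a first harmonic, which varies with the direction, and the nonvanishing of the higher ones has to be proved for a specific fluid system. The main tool is that complexified strokes with only positive frequencies have zero energy and zero displacement.

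Section 2 sets up the control problem and section 3 records its symmetries. In section 4 we expand the system beyond the quadratic order. Section 5 contains the statements and proofs of the main results.

## 2. The exact swimming problem

We identify the horizontal plane with $\mathbb C$ and write vectors of $\mathbb R^3$ as $w=(w',w_3)\in\mathbb C\times\mathbb R$. Let $j:=e^{2\pi i/3}$ and $(z_1,z_2,z_3):=(1,\bar j,j)$. The three balls have radius $a$ and centers
$$b_k=c+\xi_ke^{i\theta}z_k .$$
Here $\xi\in\mathcal M:=(2a/\sqrt3,\infty)^3$ is the **shape** and $p=(c,\theta)\in\mathbb C\times\mathbb R$ is the **position**. We choose units so that the viscosity is $1$ and the reference shape is $\xi_0=(1,1,1)$. Then $a\in(0,\sqrt3/2)$, and long arms correspond to small $a$.

The fluid obeys the Stokes equations. Its velocity at $b_k+ar$, $r\in\mathbb S^2$, is $\dot b_k+a\dot\theta\,e_3\times r$. We write the dissipated power as $6\pi a\,\mathcal D$, where $\mathcal D$ is a positive definite quadratic form in $(\dot\xi,\dot p)$. Self-propulsion means that the total force and torque vanish. Equivalently, $\dot p$ minimizes $\mathcal D$ for given $\dot\xi$.

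**Lemma 1.** *The coefficients of $\mathcal D$ are analytic in $(a,\xi)$ near $[0,\sqrt3/2)\times\{\xi_0\}$, and*
$$\mathcal D=\sum_k|\dot b_k|^2-\frac{3a}4\sum_{k\ne l}\mathcal S(b_k-b_l)\dot b_k\cdot\dot b_l+O(a^2),\qquad \mathcal S(x):=\frac{\mathrm{Id}}{|x|}+\frac{x\otimes x}{|x|^3}.\tag{1}$$

**Proof.** We follow [ADH+13, §3] and keep track of $a$. The Stokes single layer operator has kernel $\mathcal S/8\pi$. It is classically an isomorphism from $H^{-1/2}$ densities, modulo the normal field of each sphere, onto the $H^{1/2}$ fields with zero flux through each sphere.

Pulled back to three copies of $\mathbb S^2$, it reads $a^{-1}(T_0+aT_1)$. Here $T_0$ is the single layer operator of the unit sphere, acting on each copy, and $T_1$ has off-diagonal kernels $\mathcal S(b_k-b_l+a(r-\tilde r))/8\pi$. These kernels are analytic in $(a,b)$ as long as $2|a|<\min|b_k-b_l|$.

The power dissipated by the boundary velocity $v$ is $a$ times the pairing of $(T_0+aT_1)^{-1}v$ with $v$. This gives analyticity. By Stokes' law, $T_0^{-1}$ multiplies constant fields by $3/2$. Since $e_3\times r$ has zero mean, the Neumann series gives (1). $\square$

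We use coordinates that are familiar from the planar three-body problem (cf. [Mon96]):
$$\varrho:=\frac13\sum_k\xi_k,\qquad u:=\frac1{3\varrho}\sum_k\xi_k\bar z_k,\qquad s:=\log\varrho+\frac12\log(1+|u|^2).$$
The pair $(u,s)\in\mathbb C\times\mathbb R$ is a chart centered at $\xi_0$. The centroid of the balls is $b=c+\varrho e^{i\theta}\bar u$, which equals $c$ at the shape $\xi_0$, and
$$b_k-b=\varrho e^{i\theta}z_k(1+uz_k).\tag{2}$$
Set $Z:=8\bar b/(\sqrt3a)$. By Euclidean invariance the control system takes the form
$$\mathrm dZ=e^{-i\theta}\chi,\qquad \mathrm d\theta=\vartheta,\tag{3}$$
where $\chi$ is a complex and $\vartheta$ a real one-form on the space of shapes. The formula $\mathfrak g:=\frac13\min_{\dot p}\mathcal D$ defines a Riemannian metric on that space. By Lemma 1, $\dot b=O(a)$. Hence $\chi$, $\vartheta$ and $\mathfrak g$ are analytic in $a$ up to and including $a=0$.

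Let $I:=[0,2\pi]$, and let $\langle\cdot\rangle$ denote the average on $I$. A **stroke** is a curve $\xi\in H^1(I,\mathcal M)$ with $\xi(0)=\xi(2\pi)=\xi_0$. Its displacement $\delta p=(\delta Z,\delta\theta)$ is the final value of the solution of (3) that starts at $(0,0)$. Its energy, up to the constant factor $36\pi^2a$, is
$$\mathcal G:=\langle\mathfrak g(\xi)\dot\xi\cdot\dot\xi\rangle .$$
The problem is to minimize $\mathcal G$ among **all** strokes with a prescribed $\delta p$.

## 3. Symmetries

### 3.1. Normalized variables

Permutations of the arms act on $(u,s)$ as the group $\Gamma$ of order six generated by $(u,s)\mapsto(ju,s)$ and $(u,s)\mapsto(\bar u,s)$. The metric is $\Gamma$-invariant, so at $\xi_0$ it equals $\rho_1^2|\mathrm du|^2+\rho_2^2\,\mathrm ds^2$ with $\rho_1,\rho_2>0$. From now on the shape variable is
$$y:=(\rho_1u,\rho_2s),\qquad\text{so that }\mathfrak g(0)=\mathrm{Id}.$$
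Small strokes are the small elements of $\mathcal H:=H^1_0(I,\mathbb R^3)$, with norm $\|y\|^2:=\langle|\dot y|^2\rangle$.

We measure small displacements by the logarithm of the group of rigid motions,
$$\log\delta p:=\Big(\frac{i\,\delta\theta}{1-e^{-i\delta\theta}}\,\delta Z,\ \delta\theta\Big).$$
By [ADF18, (54)], or by the proof of Lemma 3 below, there is a linear map $\Lambda$ such that $\log\delta p(y)=\Lambda\langle y\times\dot y\rangle+O(\|y\|^3)$.

We call $a$ **nondegenerate** if $\Lambda$ is invertible. In the notation of [ADF18] this means $\alpha\gamma\neq0$, which Theorem 12 of that paper also requires. For such $a$ we set
$$W(y):=\Lambda^{-1}\log\delta p(y),\qquad \omega:=\Lambda^{-1}\log\delta p .$$
The map $\delta p\mapsto\omega$ is a local diffeomorphism at $0$, and the constraint becomes $W(y)=\omega$. Both $\mathcal G$ and $W$ are analytic near $0\in\mathcal H$, with
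$$\mathcal G(y)=\|y\|^2+O(\|y\|^3),\qquad W(y)=\langle y\times\dot y\rangle+O(\|y\|^3).\tag{4}$$

### 3.2. Permuting the arms and reversing time

Let $\check y(t):=y(2\pi-t)$. For $R\in\Gamma$ set $R\star y:=Ry$ if $\det R=1$, and $R\star y:=R\check y$ otherwise.

**Proposition 2.** *We have $\mathcal G(\check y)=\mathcal G(R\star y)=\mathcal G(y)$, $\;W(\check y)=-W(y)$, and $W(R\star y)=RW(y)$.*

**Proof.** Reversing time preserves the energy and inverts the rigid motion $\delta p$. It therefore changes the sign of $\log\delta p$.

The motion produced by $Ry$ is a rotated or reflected copy of the one produced by $y$ (cf. [ADF18, §3]). It has the same energy, and $W(Ry)$ is a fixed linear function of $W(y)$. Comparing quadratic parts in (4) gives $W(Ry)=(\det R)RW(y)$. $\square$

## 4. The control system beyond the quadratic order

The *order* of a monomial one-form counts the differential, so that $u\,\mathrm ds$ has order two.

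### 4.1. The displacement up to fourth order

Expansions of holonomy in a gauge adapted to the base point are standard (cf. [GP]). We need the following version.

**Lemma 3.** *Let $a$ be nondegenerate. There is an analytic $\mathbb R^3$-valued one-form $\mathcal A$, equal to $y\times\mathrm dy$ up to terms of order at least three, such that*
$$W(y)=\langle\mathcal A(y)\dot y\rangle+\mathcal R(y)+O(\|y\|^5).$$
*Here $\mathcal R$ is homogeneous of degree four and vanishes on planar strokes.*

**Proof.** Let $f,f_0$ be functions of the shape that vanish at $0$. Replacing $(Z,\theta)$ by $(Z-e^{-i\theta}f,\ \theta-f_0)$ does not change $\delta p$. It replaces $(\chi,\vartheta)$ by
$$\big(e^{-if_0}(\chi-\mathrm df+if\vartheta),\ \vartheta-\mathrm df_0\big).\tag{5}$$
With suitable quadratic polynomials $f,f_0$, the new forms have no term of order one, and their terms $\chi_2,\vartheta_2$ of order two are linear in $y\times\mathrm dy$. Then $\delta\theta=\oint\vartheta$, and the first component of $\log\delta p$ is
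$$\oint\chi-i\Big[\oint\Big(\int_0^t\vartheta_2\Big)\chi_2-\frac12\oint\vartheta_2\oint\chi_2\Big]+O(\|y\|^5).$$
On a plane through $0$, the forms $\chi_2$ and $\vartheta_2$ are constant multiples of a single scalar form, so the bracket vanishes. We take $\mathcal A:=2\pi\Lambda^{-1}(\chi,\vartheta)$. $\square$

Define a matrix $M(y)=\mathrm{Id}+M_1(y)+M_2(y)+\cdots$, with $M_k$ homogeneous of degree $k$, by
$$\mathrm d\mathcal A(y)(v,w)=2M(y)(v\times w).$$
For $\lambda\in\mathbb R^3$, the Euler–Lagrange equation of $\mathcal G-\lambda\cdot\langle\mathcal A\dot y\rangle$ is
$$\mathfrak g(y)\nabla_t\dot y=H(y)\times\dot y,\qquad H(y):=M(y)^{\mathsf T}\lambda,\tag{6}$$
where $\nabla$ is the Levi-Civita connection of $\mathfrak g$.

### 4.2. The limit of long arms

**Proposition 4.** *The value $a=0$ is nondegenerate. For this value $y=(u,s)$ and*
$$\mathfrak g=e^{2s}\Big(\mathrm ds^2+\frac{|\mathrm du|^2}{(1+|u|^2)^2}\Big).\tag{7}$$
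*One can choose $\mathcal A$ so that, up to $O(|y|^3)$,*
$$\begin{aligned}(Mw)'&=\big(1-\tfrac{13}2|u|^2\big)w'+\big(\tfrac{11}2\bar u+\tfrac{29}8u^2\big)\overline{w'}-\big(11u+\tfrac34\bar u^2+\tfrac32su\big)w_3,\\ (Mw)_3&=(1-2|u|^2)\,w_3 .\end{aligned}\tag{8}$$

**Proof.** Let $\beta:=\mathrm du/(1+|u|^2)$. At $a=0$, (1) and (2) give
$$\tfrac13\mathcal D=|\mathrm db|^2+|\mathrm d(\varrho e^{i\theta})|^2+|\mathrm d(\varrho e^{i\theta}u)|^2 .$$
Minimizing over $\mathrm d\theta$ yields $\vartheta=-\operatorname{Im}(\bar u\beta)$, and so $\mathrm d\log(\varrho e^{i\theta})=\mathrm ds-\bar u\beta$. Therefore
$$\mathrm d(b_k-b)=\varrho e^{i\theta}z_k\upsilon_k,\qquad \upsilon:=(1+u)\,\mathrm ds+(1-\bar u)\beta,$$
where $\upsilon_k$ is $\upsilon$ with $u$ replaced by $uz_k$. Summing the squared moduli gives (7).

The side of the triangle opposite to $b_k$ is $x_k=\pm i\sqrt3\,\varrho e^{i\theta}z_k(1-uz_k)$. Minimizing (1) over $\mathrm db$ gives
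$$\mathrm db=-\frac a4\sum_k\mathcal S(x_k)\,\mathrm d(b_k-b)+O(a^2).$$
In complex notation, $\mathcal S(x)v=\big(3v+(x/\bar x)\bar v\big)/(2|x|)$.

Assign *charge* $1$ to $u$ and $\mathrm du$, charge $-1$ to their conjugates, and charge $0$ to $s$ and $\mathrm ds$. Conjugating and summing over $k$, we find that $\chi$ is the part of charge $1$ modulo $3$ of
$$(1-u)^{-3/2}(1-\bar u)^{1/2}\,\upsilon-3(1-u)^{-1/2}(1-\bar u)^{-1/2}\,\bar\upsilon .$$
Through order four, the binomial series gives
$$\chi=\big(u-\tfrac{11}4\bar u^2-\tfrac{27}8u^2\bar u\big)\mathrm ds+\big(1-\tfrac94u\bar u+\tfrac{35}{16}u^3+\tfrac1{16}\bar u^3\big)\beta+\big(-\tfrac32\bar u+\tfrac38u^2+\tfrac9{16}u\bar u^2\big)\bar\beta .$$
We apply (5) with $f_0=0$ and $f=u+\frac12us-\frac34\bar u^2$. Through order four, the new form is
$$\begin{aligned}\tilde\chi={}&\big(\tfrac12u-\tfrac{11}4\bar u^2-\tfrac{27}8u^2\bar u\big)\mathrm ds+\big(\tfrac78u^2+\tfrac{27}{16}u\bar u^2+\tfrac14su^2\big)\mathrm d\bar u\\&+\big(-\tfrac12s-\tfrac{15}4u\bar u+\tfrac{35}{16}u^3+\tfrac7{16}\bar u^3-\tfrac14su\bar u\big)\mathrm du .\end{aligned}\tag{9}$$
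Since $y\times\mathrm dy=\big(-i(u\,\mathrm ds-s\,\mathrm du),\ \operatorname{Im}(\bar u\,\mathrm du)\big)$, the map $\Lambda$ is invertible and $\mathcal A=(-2i\tilde\chi,-\vartheta)$.

On two vectors with cross product $w$, the forms $\mathrm du\wedge\mathrm ds$, $\mathrm d\bar u\wedge\mathrm ds$ and $\mathrm du\wedge\mathrm d\bar u$ take the values $iw'$, $-i\overline{w'}$ and $-2iw_3$. Differentiating (9) and $\vartheta$ gives (8). $\square$

The terms of order two reproduce the values $|\alpha|\sim a/(32\sqrt3)$ and $|\gamma|\sim1/(6\sqrt3)$ found in [ADF20].

### 4.3. Holomorphic strokes

We complexify $\mathcal H$ in its three real components and extend all inner products bilinearly. Write $z:=e^{it}$. Let $\mathcal H^\pm$ be the closed span of the loops $(z^{\pm k}-1)w$, with $k\ge1$ and $w\in\mathbb C^3$. Then $\mathcal H_{\mathbb C}=\mathcal H^+\oplus\mathcal H^-$, and each summand is its own annihilator.

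**Lemma 5.** *The holomorphic extensions of $\mathcal G$ and $W$ vanish on $\mathcal H^+$ and on $\mathcal H^-$, near $0$.*

**Proof.** By density and conjugation it suffices to consider $y(t)=Y(z)$ with $Y$ a polynomial. The energy density is $-z^2\mathfrak g(Y)\partial_zY\cdot\partial_zY$. It is holomorphic in the unit disc and vanishes at $z=0$, so its mean is zero.

Next, $Y^*\vartheta$ is a holomorphic form on the disc. Hence $\theta$ is a holomorphic function of $z$, and $\delta\theta=0$. The two real components of $e^{-i\theta}\chi$ then also pull back to holomorphic forms, whose integrals over the circle vanish. $\square$

We call **admissible** any pair $(\mathcal G,W)$ of real analytic maps that satisfies (4) and the conclusion of Lemma 5.

## 5. Energy minimizing strokes

For $n\in\mathbb S^2$ and $m\perp n$, let
$$\eta_{n,m}(t):=m-(\cos t)\,m-(\sin t)\,n\times m .$$
This is the circle through $0$ with center $m$ and axis $n$. In terms of arm lengths it is an ellipse, up to $O(|m|^2)$.

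Write $\omega=\varepsilon^2n$ with $\varepsilon>0$ and $n\in\mathbb S^2$. If the remainders in (4) are dropped, the problem becomes invariant under translations of the loop. Theorem 12 of [ADF18] then says that the minimum is $\varepsilon^2$, and that the minimizers starting at $\xi_0$ are all the circles $\eta_{n,m}$ with $|m|=\varepsilon$. For the exact problem we prove the following two results.

**Theorem 6.** *Let $a\in(0,\sqrt3/2)$ be nondegenerate. There are real numbers $k_1,k_2,k_3$ and positive numbers $\varepsilon_0,K$, depending only on $a$, with the following properties. Define the tangent vector field $V$ on $\mathbb S^2$ by*
$$V(n)\cdot m=\big(k_1n_3^2+k_2|n'|^2\big)m_3+k_3\operatorname{Re}(n'^2m')\qquad(m\perp n).\tag{10}$$
*Then, for $0<\varepsilon<\varepsilon_0$ and uniformly in $n\in\mathbb S^2$:*

1. *Minimizing strokes exist. Each of them equals $\eta_{n,m}+O(\varepsilon^2)$ in $\mathcal H$, for some $m\perp n$ with $|m|=\varepsilon$, and*
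$$\min\mathcal G=\varepsilon^2-|V(n)|\,\varepsilon^3+O(\varepsilon^4).$$
2. *If $|V(n)|\ge K\varepsilon$, the minimizing stroke is unique, and*
$$m=-\varepsilon\frac{V(n)}{|V(n)|}+O\Big(\frac{\varepsilon^2}{|V(n)|}\Big).$$

*All small $a$ are nondegenerate, and $(k_1,k_2,k_3)=(-9,\,2,\,-\tfrac{11}2)+O(a)$.*

**Theorem 7.** *There is a set $\mathcal E\subset(0,\sqrt3/2)$, with no accumulation point in $[0,\sqrt3/2)$, such that every $a\in(0,\sqrt3/2)\setminus\mathcal E$ is nondegenerate and has the following property. For all $\varepsilon>0$ below a threshold depending on $a$, the number of minimizing strokes is:*

1. *exactly **three** if $n=\pm e_3$, that is, for pure rotations;*
2. *exactly **two** if $n$ or $-n$ lies on one of the three arcs*
$$n'=\varepsilon^2r\,\frac{\mu_3}{k_1}\,j^k,\qquad n_3>0,\qquad 0<r<r(\varepsilon)\qquad(k=0,1,2),$$
*where $r(\varepsilon)=9+O(\varepsilon)$, and $\mu_3\ne0$ depends only on $a$;*
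3. *exactly **two** on twelve further open analytic arcs, present if and only if $k_3^2>4k_1k_2$, which have length comparable to $\varepsilon$ and lie within $O(\varepsilon)$ of the twelve zeros of $V$ other than $\pm e_3$;*
4. *exactly **one** for every other $n\in\mathbb S^2$.*

*For all small $a$ we have $a\notin\mathcal E$, the twelve arcs are present, and $\mu_3=-513+O(a)$.*

**Remark 8.** For a pure translation $\delta c$, symmetry forces $\omega_3=0$ and makes $\omega'$ a fixed imaginary multiple of $\overline{\delta c}$. Thus $|V|^2=k_2^2+k_3^2\cos^2(3\arg\delta c)$. In the truncated problem all directions of translation cost the same. In the exact problem with long arms, the directions parallel to an arm are the cheapest at order $\varepsilon^3$.

The proof has four steps. In STEP$_1$ (section 5.1) we reduce the problem to minimizing an analytic function $\Psi(n,\cdot)$ on a circle. In STEP$_2$ (section 5.2) we identify the linear part of $\Psi$ and obtain Theorem 6. In STEP$_3$ (sections 5.3 and 5.4) we compute, for $a=0$, the terms of $\Psi$ that take over at the zeros of $V$. In STEP$_4$ (sections 5.5 and 5.6) we count the minimum points and obtain Theorem 7.

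### 5.1. From $\mathcal H$ to a circle

**Proposition 9.** *Let $(\mathcal G,W)$ be admissible. There are analytic maps $y,\lambda,\Psi$ of $(n,m)$, defined for $n\in\mathbb S^2$ and small $m\perp n$, including $m=0$, such that*
$$y=\eta_{n,m}+O(|m|^2),\qquad\lambda=n+O(|m|),\qquad\Psi(n,0)=1,$$
$$W(y)=|m|^2n,\qquad\mathcal G(y)=|m|^2\Psi .$$
*If the pair depends analytically on a parameter $\sigma$, so do these maps, and*
$$|m|^2\partial_\sigma\Psi=(\partial_\sigma\mathcal G-\lambda\cdot\partial_\sigma W)(y).\tag{11}$$
*For the swimmer, and for $\varepsilon$ small independently of $n$, the map $m\mapsto y(n,m)$ is a bijection from the minimum points of $\Psi(n,\cdot)$ on $\{|m|=\varepsilon\}$ onto the minimizing strokes for $\omega=\varepsilon^2n$.*

**Proof.** *Reduction.* Set $L(y,\lambda):=\mathcal G(y)-\lambda\cdot W(y)$. The quadratic part of $L(\cdot,n)$ is
$$Q_n(y)=\|y\|^2-n\cdot\langle y\times\dot y\rangle .$$
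On loops of frequency $k\geq1$ its eigenvalues are $1$ and $1\pm1/k$. Its kernel is therefore $\mathcal K_n=\{\eta_{n,q}:q\perp n\}$, and $Q_n\ge\frac12\|\cdot\|^2$ on $\mathcal K_n^\perp$.

For $(q,\lambda)$ near $(0,n)$, the implicit function theorem gives a unique small $h=h(n,q,\lambda)\in\mathcal K_n^\perp$ with $\partial_hL(\eta_{n,q}+h,\lambda)=0$. It is analytic and $h=O(|q|^2+|q||\lambda-n|)$. Let $\mathcal L(n,q,\lambda)$ be the corresponding value of $L$.

*Division by $|q|^2$.* Choose a unit vector $\hat m\perp n$, locally analytic in $n$, and set $\ell:=\frac12(\hat m-i\,n\times\hat m)$. Then
$$\ell\cdot\ell=0,\qquad \ell\cdot\bar\ell=\tfrac12,\qquad n\times\ell=i\ell .$$
For complex $q=\zeta\ell+\tilde\zeta\bar\ell$ we have $q\cdot q=\zeta\tilde\zeta$ and $\eta_{n,q}=\zeta(1-z)\ell+\tilde\zeta(1-\bar z)\bar\ell$.

Since $L$ vanishes on $\mathcal H^+$, its gradient at a point of $\mathcal H^+$ annihilates $\mathcal H^+$, and so belongs to $\mathcal H^+$. The projection onto $\mathcal K_n^\perp$ and the inverse of $Q_n$ on $\mathcal K_n^\perp$ both preserve $\mathcal H^+$. When $\tilde\zeta=0$, the equation for $h$ can thus be solved within $\mathcal H^+$. By uniqueness $h\in\mathcal H^+$, and hence $\mathcal L=0$. The same holds when $\zeta=0$. Consequently
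$$\mathcal L(n,q,\lambda)=(q\cdot q)\,F(n,q,\lambda)\quad\text{with }F\text{ analytic.}\tag{12}$$

Write $\lambda=(1+\tau)n+\nu$ with $\nu\perp n$. Up to second order in $(\tau,\nu)$, the part of $\mathcal L$ that is quadratic in $q$ equals
$$-\tau|q|^2+\min_h\big[Q_n(h)-2\langle h\cdot(\dot\eta_{n,q}\times\nu)\rangle\big].$$
The loop $\dot\eta_{n,q}\times\nu$ is parallel to $n$, with frequency one and amplitude $|q||\nu|$. The minimum is therefore $-\frac12|q|^2|\nu|^2$, and
$$F(n,0,\lambda)=-\tau-\tfrac12\nu\cdot\nu+O(|\lambda-n|^3).\tag{13}$$

*Definition of $\Psi$.* Consider
$$J(r,\lambda):=r^2F(n,rm,\lambda)+\lambda\cdot n .\tag{14}$$
By (13), for $m=0$ this function has a nondegenerate critical point at $(1,n)$, with value $1$. The critical point continues analytically to small $m$. Let $\Psi(n,m)$ be the critical value, and let $y:=\eta_{n,rm}+h(n,rm,\lambda)$.

Since $|m|^2J=\mathcal L+|m|^2\lambda\cdot n$ and $\partial_\lambda\mathcal L=-W$, we get $W(y)=|m|^2n$ and $\mathcal G(y)=|m|^2\Psi$. Formula (11) holds because $|m|^2\Psi$ is a critical value of $L+|m|^2\lambda\cdot n$ with respect to $(h,r,\lambda)$.

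*Minimizers.* The strokes $y(n,m)$ with $|m|=\varepsilon$ satisfy the constraint and have energy $\varepsilon^2+O(\varepsilon^3)$. They are distinct, since their projections on $\mathcal K_n$ are distinct.

A stroke of energy at most $2\varepsilon^2$ has $\mathfrak g$-length $O(\varepsilon)$. It thus stays in the chart and has $\|y\|=O(\varepsilon)$. Weak convergence in $\mathcal H$ implies uniform convergence of $y$ and of $\theta$, so $W$ is weakly continuous and $\mathcal G$ is weakly lower semicontinuous. Hence a minimizer exists.

Let $y$ be any minimizer. By (4), $\|y/\varepsilon\|=1+O(\varepsilon)$ and $Q_n(y/\varepsilon)=O(\varepsilon)$. Therefore $y=\eta_{n,rm}+h$ with $|m|=\varepsilon$, $r=1+O(\varepsilon)$, $h\in\mathcal K_n^\perp$ and $\|h\|=O(\varepsilon^{3/2})$.

At a unit circle $\eta_{n,\hat m}$, the differential of $\langle y\times\dot y\rangle$ is onto $\mathbb R^3$, as one sees by rotating and dilating the circle. Also $\mathrm dQ_n=0$ there. It follows that $y$ has a Lagrange multiplier $\lambda=n+O(\varepsilon^{1/2})$. Uniqueness in the two applications of the implicit function theorem now gives $y=y(n,m)$. All estimates are uniform in $n$ by compactness, and the bijection follows. $\square$

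The construction commutes with the symmetries of Proposition 2, so
$$\Psi(Rn,Rm)=\Psi(-n,m)=\Psi(n,m)\qquad(R\in\Gamma).\tag{15}$$
We write $\Psi=1+\Psi_1+\Psi_2+\cdots$, where $\Psi_k(n,\cdot)$ is a homogeneous polynomial of degree $k$ on $n^\perp$.

### 5.2. The first order term and the proof of Theorem 6

Define $V$ by $\Psi_1(n,m)=V(n)\cdot m$. We have $|m|^2(\Psi-1)=L(y,n)$ and $Q_n(y)=O(|m|^4)$. Thus $|m|^2\Psi_1$ is the cubic part of $L(\cdot,n)$ evaluated at $\eta_{n,m}$.

Let $\mathfrak g_1$ be the linear part of $\mathfrak g$. Averaging over the circle, and applying Stokes' theorem on the disc that it bounds, we obtain
$$\Psi_1(n,m)=\tfrac12\big(|n|^2\operatorname{tr}\mathfrak g_1(m)-n\cdot\mathfrak g_1(m)n\big)-n\cdot M_1(m)n .\tag{16}$$
This polynomial is linear in $m$ and quadratic in $n$. By (15) we may average it over $\Gamma$. The invariant polynomials of this type are spanned by
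$$m_3n_3^2,\qquad m_3|n'|^2,\qquad n_3\,m'\cdot n',\qquad \operatorname{Re}(n'^2m').$$
For $m\perp n$ the third equals $-m_3n_3^2$. This proves (10).

At $a=0$, formulas (7), (8) and (16) give
$$\Psi_1=2m_3-11m_3n_3^2-\tfrac{11}2\operatorname{Re}(n'^2m'),$$
that is, $(k_1,k_2,k_3)=(-9,2,-\frac{11}2)$. Analyticity in $a$ gives the last assertion of Theorem 6.

Finally, $\Psi(n,\varepsilon\hat m)=1+\varepsilon V(n)\cdot\hat m+O(\varepsilon^2)$ in the $C^2$ norm on the circle $|\hat m|=1$. With Proposition 9 this proves the first assertion. If $|V(n)|\ge K\varepsilon$ with $K$ large, then $(\Psi-1)/(\varepsilon|V|)$ is a $C^2$-small perturbation of a cosine. It has a single minimum point, within $O(\varepsilon/|V|)$ of $-V/|V|$. This proves the second assertion. $\square$

We now locate the zeros of $V$. At $n=(e^{i\phi}\sin\psi,\cos\psi)$, the components of $V$ along the meridian and along the parallel are
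$$-\sin\psi\,\big(k_1\cos^2\psi-k_3\sin\psi\cos\psi\cos3\phi+k_2\sin^2\psi\big),\qquad -k_3\sin^2\psi\,\sin3\phi .$$
Suppose that $k_1k_3(k_3^2-4k_1k_2)\ne0$. Then the poles are nondegenerate zeros. The other zeros are the images under $\Gamma$ of the points $n=(\sin\psi,0,\cos\psi)$, $\psi\in\mathbb R/2\pi\mathbb Z$, at which
$$\Delta(\psi):=k_1\cos^2\psi-k_3\sin\psi\cos\psi+k_2\sin^2\psi=0 .$$
We call them **oblique**. They are nondegenerate. There are twelve of them if $k_3^2>4k_1k_2$, and none otherwise.

On this great circle we take $\hat m=(\cos\psi,0,-\sin\psi)$, so that $n\times\hat m=e_2$. By (15), $\Psi_2(e_3,m)$ is a multiple of $|m|^2$, and there are real numbers $\mu_2(\psi)$ and $\mu_3$ such that
$$\Psi_2(n,\hat m\cos\varphi+e_2\sin\varphi)=\mathrm{const}+\mu_2(\psi)\cos2\varphi,\qquad\Psi_3(e_3,m)=\mu_3\operatorname{Re}(m'^3).\tag{17}$$

### 5.3. The second order term at the oblique zeros

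**Proposition 10.** *For $a=0$, one has $\mu_2(\psi)<0$ at every zero of $\Delta$.*

**Proof.** By (17), $\mu_2=2\Psi_2(n,\ell)$. We may replace $W$ by $\langle\mathcal A\dot y\rangle$. Indeed, by the proof of Lemma 5, every convex combination of the two gives an admissible pair. Lemma 3 and (11) then show that $\Psi$ changes only by $O(|m|^3)$.

*Reduction to the zero set of $F$.* Below, $O_k$ denotes terms of order at least $k$ in the complex variables $(\zeta,\tau,\nu)$. By (14), $\partial_qF(n,0,n)=V(n)=0$. With (13), this gives
$$F(n,\zeta\ell,\lambda)=-\tau-\tfrac12\nu\cdot\nu+\zeta(B\cdot\nu+B_0\tau)+B_1\zeta^2+O_3\tag{18}$$
for some scalars $B_0,B_1$ and some vector $B$, defined modulo $n$.

Insert (18) into (14) with $m=\zeta\ell$. To first order, the critical point has $\tau=0$ and $\nu=\zeta B^\perp$, where $B^\perp=2(B\cdot\bar\ell)\ell+2(B\cdot\ell)\bar\ell$. Hence
$$\tfrac12\mu_2=B_1+2(B\cdot\ell)(B\cdot\bar\ell).\tag{19}$$
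The coefficients $B$ and $B_1$ can be read off the zero set of (18), which is the graph
$$\tau=-\tfrac12\nu\cdot\nu+\zeta B\cdot\nu+B_1\zeta^2+O_3 .\tag{20}$$

*Equations on the zero set.* Take a point of (20) with $\zeta\neq0$. By (12), $\partial_q\mathcal L=0$ there. Thus $y=\eta_{n,\zeta\ell}+h\in\mathcal H^+$ is a critical point of $L(\cdot,\lambda)$. Write $y=\sum_{k\ge0}Y_kz^k$. Testing against $(z^{-k}-1)w$ shows that (6) holds as an identity of power series in $z$.

We have $Y_0=\zeta\ell+O_2$ and $Y_1=-\zeta(\ell+O_1)\ne0$. The quadratic part of $h$ contains only the frequencies $1$ and $2$, because its source term does. Since $y(0)=0$, this gives $Y_0+Y_1+Y_2=O_3$.

The coefficient of $z$ in (6) reads
$$\mathfrak g(Y_0)Y_1+iH(Y_0)\times Y_1=0 .$$
We take its dot product with $H$. We also use that the determinant $\det\mathfrak g-H\cdot\mathfrak gH$ of this linear system must vanish. At $Y_0$ we obtain
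$$H\cdot\mathfrak gY_1=0,\qquad \mathcal N:=\frac{H\cdot\mathfrak gH}{\det\mathfrak g}=1 .\tag{21}$$

Put $P:=M_1(\ell)$ and $\kappa:=n\cdot P\ell$. We have $H(Y_0)=n+\nu+\zeta P^{\mathsf T}n+O_2$, and $\mathfrak g$ is a multiple of the identity to first order. The first equation in (21) therefore gives
$$n\cdot Y_1=\zeta\,\nu\cdot\ell+\kappa\zeta^2+O_3 .$$
By (7), $\mathfrak g\nabla_t\dot y=(1+2s)\ddot y+2\dot s\dot y-(\dot y\cdot\dot y)e_3$ up to cubic terms. On $\zeta(1-z)\ell$, its quadratic terms are parallel to $\ell$. The component along $n$ of the coefficient of $z^2$ in (6) is thus
$$-4\,n\cdot Y_2=i\zeta^2\,n\cdot(P^{\mathsf T}n\times\ell)+O_3=\kappa\zeta^2+O_3 .$$
Altogether,
$$n\cdot Y_0=-\zeta\,\nu\cdot\ell-\tfrac34\kappa\zeta^2+O_3 .\tag{22}$$

We now expand the second equation in (21). By (7),
$$\mathcal N(y,\lambda)=e^{-4y_3}\Big[H\cdot H+2(y_1^2+y_2^2)(\lambda\cdot\lambda+\lambda_3^2)\Big]+O(|y|^3).$$
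The linear part of $\mathcal N(\cdot,n)$ is $2(n\cdot M_1(y)n-2y_3)$. By (16) it vanishes on $n^\perp$, since $V(n)=0$. It therefore equals $2d\,n\cdot y$ with $d:=n\cdot M_1(n)n-2n_3$, and moreover $n\cdot Pn=2\ell_3$.

Using $P^{\mathsf T}n\cdot P^{\mathsf T}n=4\ell_3^2+4\kappa\,n\cdot P\bar\ell$, we find
$$\mathcal N(Y_0,\lambda)=1+2\tau+\nu\cdot\nu+2\zeta\,\nu\cdot(P+P^{\mathsf T})n+2d\,n\cdot Y_0+2N\zeta^2+O_3,$$
where
$$N:=2\kappa\,n\cdot P\bar\ell+n\cdot M_2(\ell)n-\ell_3^2(3+n_3^2).$$
We set $\mathcal N=1$, insert (22), and compare with (20). The result is
$$B=d\,\ell-(P+P^{\mathsf T})n,\qquad B_1=\tfrac34d\kappa-N .\tag{23}$$

*Evaluation.* Let $S:=\sin\psi$ and $C:=\cos\psi$, so that $n=(S,0,C)$ and $\ell=\frac12(C,-i,-S)$. The equation $\Delta=0$ reads $11C(2C-S)=4$. In terms of $T:=S/C$, it is $4T^2+11T-18=0$. In real components, (8) gives
$$M_1(y)=\frac{11}2\begin{pmatrix}y_1&-y_2&-2y_1\\-y_2&-y_1&-2y_2\\0&0&0\end{pmatrix},$$
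$$n\cdot M_2(y)n=-\big(\tfrac{13}2S^2+2C^2\big)(y_1^2+y_2^2)+\big(\tfrac{29}8S^2-\tfrac34SC\big)(y_1^2-y_2^2)-\tfrac32SC\,y_1y_3 .$$
Therefore
$$\kappa=\ell\cdot Pn=\tfrac{11}8S(S^2+2SC+2C^2),\qquad d=-\frac2C,$$
$$n\cdot P\bar\ell=\frac{S^2}{2C},\qquad\bar\ell\cdot Pn=\frac{S^2}{2C}-\frac{11}2C,$$
$$n\cdot M_2(\ell)n=\tfrac1{32}\big(81S^4-6S^3C+86S^2C^2-12SC^3\big).$$
In particular $B\cdot\ell=-2\kappa$ and $B\cdot\bar\ell=\frac{11}2C-(1+S^2)/C$. Substituting into (19) and (23),
$$\begin{aligned}\tfrac12\mu_2&=\frac{\kappa}{2C}(11S^2-39C^2)+\frac{S^2}4(3+C^2)-n\cdot M_2(\ell)n\\&=\frac{C^4T}{32}\Big[22(T^2+2T+2)(11T^2-39)+\big(12-54T+6T^2-57T^3\big)\Big].\end{aligned}$$
The roots are $T=(-11\pm\sqrt{409})/8$. One lies in $(1,\frac32)$, where both summands in the bracket are negative. The other is less than $-3$, where both are positive. In either case $\mu_2<0$. $\square$

### 5.4. The third order term at the poles

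**Proposition 11.** *For $a=0$, one has $\mu_3=-513$.*

**Proof.** Here strokes are real, and complex numbers again denote points of the plane. We take $n=e_3$ and regard $m$ as a complex number of modulus $\varepsilon$.

Let $\chi^0$ be the part of $\tilde\chi$ of charge exactly $1$, and set $\chi^\sigma:=\chi^0+\sigma(\tilde\chi-\chi^0)$ for $\sigma\in[0,1]$. Together with $\vartheta$ and $\mathfrak g$, each $\chi^\sigma$ defines an admissible pair $(\mathcal G,W^\sigma)$. For $\sigma=0$ the pair is equivariant under all rotations about $e_3$, so $\Psi_3(e_3,\cdot)=0$.

Modulo exact forms, (9) gives
$$\chi^0=u\,\mathrm ds+\tfrac{11}4u^2\mathrm d\bar u+(\text{order}\ge4),\qquad\partial_\sigma\chi^\sigma=-\tfrac{11}4\bar u^2\mathrm ds-\tfrac18\bar u^3\mathrm du+(\text{order}\ge5).$$

Fix $\sigma$, and let $y=(u,s)$ and $\lambda$ be given by Proposition 9. Then $u=m(1-z)+O(\varepsilon^2)$, $s=O(\varepsilon^2)$ and $\lambda'=O(\varepsilon)$. Loops parallel to $e_3$ are orthogonal to $\mathcal K_{e_3}$, so $y$ is critical with respect to variations of $s$. By (6) and Lemma 3, in the weak sense,
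$$\ddot s-|\dot u|^2=\operatorname{Im}(\overline{\lambda'}\dot u)+O(\varepsilon^3).$$
Since $\dot s$ has zero mean, integration gives, in $L^2$,
$$\dot s=\varepsilon^2(t-\pi)-\operatorname{Im}(\overline{\lambda'}mz)+O(\varepsilon^3).$$
Up to $O(\varepsilon^3)$, its Fourier coefficients $s_k:=\langle\dot s\,\bar z^k\rangle$ satisfy
$$s_1=i\varepsilon^2+\tfrac i2\overline{\lambda'}m,\qquad s_2=\tfrac i2\varepsilon^2 .$$
The horizontal part of the constraint gives $\langle u\dot s\rangle+\frac{11}4\langle u^2\dot{\bar u}\rangle=O(\varepsilon^4)$, that is, $-m\bar s_1-\frac{11}2i\varepsilon^2m=O(\varepsilon^4)$. Hence
$$s_1=\tfrac{11}2i\varepsilon^2+O(\varepsilon^3),\qquad \lambda'=9m+O(\varepsilon^2).$$
Up to $O(\varepsilon^5)$, it follows that
$$\langle\bar u^2\dot s\rangle=\bar m^2(s_2-2s_1)=-\tfrac{21}2i\varepsilon^2\bar m^2,\qquad\langle\bar u^3\dot u\rangle=3i\varepsilon^2\bar m^2 .$$
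The third component of $W^\sigma$ does not depend on $\sigma$, while
$$(\partial_\sigma W^\sigma)'(y)=-2i\big(\tfrac{231}8-\tfrac38\big)i\varepsilon^2\bar m^2+O(\varepsilon^5)=57\varepsilon^2\bar m^2+O(\varepsilon^5).$$
By (11), $\partial_\sigma\Psi=-513\operatorname{Re}(m^3)+O(\varepsilon^4)$. Integration over $\sigma\in[0,1]$ ends the proof. $\square$

### 5.5. The minimization on the circle

The next lemma is a form of the classical stability of Maxwell sets. We prove it directly. Minimum points are always global.

**Lemma 12.** *Let $f(\varepsilon,v,\varphi)$ be analytic for small $\varepsilon$, for $v$ near a closed disc of radius at least $10$ centered at $0\in\mathbb C$, and for $\varphi\in\mathbb R/2\pi\mathbb Z$. Assume that*
$$f(0,v,\varphi)=\operatorname{Re}(\bar ve^{i\varphi})+\cos k\varphi .$$
*The following holds for small $\varepsilon$ and $v$ in the disc.*

1. *If $k=2$, then $f(\varepsilon,v,\cdot)$ has exactly two minimum points on an embedded analytic arc $v=-4x+O(\varepsilon)$, $-1<x<1$, and exactly one elsewhere.*
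2. *Let $k=3$, and let $f$ be invariant under $(v,\varphi)\mapsto(jv,\varphi+2\pi/3)$ and $(v,\varphi)\mapsto(\bar v,-\varphi)$. Then there are exactly three minimum points for $v=0$. There are exactly two for $v\in\{-r,-rj,-rj^2\}$ with $0<r<r(\varepsilon)$, where $r(\varepsilon)=9+O(\varepsilon)$. There is exactly one elsewhere.*

**Proof.** Write $v=v_1+iv_2$. For an angle $\sigma$, decompose
$$f(\sigma+\delta)=f^e(\cos\delta)+(\sin\delta)\,f^o(\cos\delta).$$
An even periodic analytic function of $\delta$ is an analytic function of $\cos\delta$. So $f^e$ and $f^o$ are analytic in $(\varepsilon,v,\sigma,x)$ for $x$ near $[-1,1]$.

Two distinct minimum points can be written as $\sigma\pm\delta$ with $0<\delta<\pi$. They are critical points with equal values. With $x=\cos\delta$, this means
$$\partial_xf^e(x)=f^o(x)=\partial_xf^o(x)=0 .\tag{24}$$
The substitution $(\sigma,x)\mapsto(\sigma+\pi,-x)$ describes the same pair of points. Below we write $ve^{-i\sigma}=v_\parallel+iv_\perp$.

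*The case $k=2$.* At $\varepsilon=0$,
$$f^e=v_\parallel x+(2x^2-1)\cos2\sigma,\qquad f^o=v_\perp-2x\sin2\sigma .$$
Consider a limit, as $\varepsilon\to0$, of pairs of minimum points. By (24) it satisfies $\sin2\sigma=0$, $v_\perp=0$ and $v_\parallel=-4x\cos2\sigma$. Then $f$ equals $2\cos2\sigma\,(\cos(\varphi-\sigma)-x)^2$ plus a constant. Minimality forces $\cos2\sigma=1$, and we may take $\sigma=0$.

At these solutions, the Jacobian of (24) with respect to $(v_1,v_2,\sigma)$ is $-4$. So for small $\varepsilon$ and all $x\in[-1,1]$ there is a unique nearby solution, with $v=-4x+O(\varepsilon)$ and $\sigma=O(\varepsilon)$. It is analytic, and $x\mapsto v$ is an embedding. By compactness, every pair of minimum points comes from this solution, with $|x|<1$.

Conversely, along this solution Taylor's formula gives
$$f(\varphi)-f^e(x)=\big(\cos(\varphi-\sigma)-x\big)^2\big(2+O(\varepsilon)\big).$$
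For $|x|<1$ there are thus exactly two minimum points.

*The case $k=3$.* At $\varepsilon=0$,
$$f^e=v_\parallel x+(4x^3-3x)\cos3\sigma,\qquad f^o=v_\perp-(4x^2-1)\sin3\sigma .$$
At $\varepsilon=0$ we also have $f(\varphi+\pi)=-f(\varphi)$ and $\min f<0$. Minimum points are therefore never antipodal, and a limit of pairs has $x\ne0$. By (24) it satisfies $\sin3\sigma=v_\perp=0$. Using the symmetries, we may take $\sigma=0$.

There, the Jacobian of $(f^o,\partial_xf^o)$ with respect to $(v_2,\sigma)$ is $-24x\neq0$. By reflection symmetry, both functions vanish identically when $v_2=\sigma=0$. Hence this is their only nearby zero. By compactness we conclude that, for small $\varepsilon$, any two minimum points are exchanged by one of the three reflections, and that this reflection fixes $v$.

It remains to study real $v$. We take $\sigma=0$, so that $f=f^e(\cos\varphi)$ with $f^e=4x^3+(v-3)x+O(\varepsilon)$. For $v=0$, the function $f$ is $C^2$-close to $\cos3\varphi$ and has period $2\pi/3$. It has exactly three minimum points, near $\pi$ and $\pm\pi/3$.

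For $\varepsilon=0$, the minimum points of $f^e$ on $[-1,1]$ lie in $\{-1\}\cup[\frac12,1]$. For small $\varepsilon$ they thus lie in $[-1,-\frac34]\cup[\frac14,1]$. Since $\partial_vf^e=x+O(\varepsilon)$, the minimum over the first interval is strictly decreasing in $v$, and the minimum over the second is strictly increasing. The two agree at $v=0$.

For $v>0$ the minimum therefore lies in the first interval, where $f^e$ is increasing. It is attained only at $x=-1$, which gives one minimum point of $f$.

For $v<0$ it lies in the second interval. There $f^e$ is strictly convex and $\partial_xf^e(\frac14)<0$. Thus $f$ has two minimum points if $\partial_xf^e(1)>0$, and one otherwise. Finally, $\partial_xf^e(1)=9+v+O(\varepsilon)$ is strictly increasing in $v$, and we let $-r(\varepsilon)$ be its zero. $\square$

### 5.6. The number of energy minimizing strokes

We can now prove Theorem 7.

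*The exceptional set.* By Lemma 1, the homogeneous parts of $\mathcal G$ and $W$ are meromorphic in $a$ on an open interval containing $[0,\sqrt3/2)$. Their poles lie among the zeros of $\det\Lambda$, which does not vanish at $a=0$.

The Taylor coefficients of $\Psi(e_3,\cdot)$ are found by solving linear equations recursively. The operators in these equations depend only on the fixed quadratic parts (4). The coefficients are therefore polynomials in finitely many homogeneous parts of $\mathcal G$ and $W$. The same applies to any other $n$ after rotating the pair.

It follows that $k_1,k_2,k_3$ and $\mu_3$ are meromorphic in $a$. It also follows that $\mu_2$ is a trigonometric polynomial in $\psi$, of bounded degree, with meromorphic coefficients. By (15) it has period $\pi$, so we may write it as a homogeneous form of fixed even degree in $(\cos\psi,\sin\psi)$.

Let $\mathrm{Res}(a)$ be the resultant of this form with the quadratic form $\Delta$. At $a=0$ both roots of $\Delta$ are real, so $\mathrm{Res}(0)\ne0$ by Proposition 10. With Propositions 4 and 11, we see that each of
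$$\det\Lambda,\quad k_1,\quad k_3,\quad k_3^2-4k_1k_2,\quad\mu_3,\quad\mathrm{Res}$$
is finite and nonzero at $a=0$. Let $\mathcal E$ be the union of their zeros in $(0,\sqrt3/2)$. This set has no accumulation point in $[0,\sqrt3/2)$. Since $k_3^2-4k_1k_2=409/4$ at $a=0$, the assertions about small $a$ follow.

Fix $a\notin\mathcal E$. All zeros of $V$ are nondegenerate, $\mu_2\neq0$ at the oblique ones, and $\mu_3\ne0$. By Theorem 6, the minimizer is unique unless $n$ is within $O(\varepsilon)$ of a zero of $V$. By Proposition 9, it remains to count the minimum points of $\Psi(n,\cdot)$ on $\{|m|=\varepsilon\}$ for such $n$.

*Near an oblique zero.* By symmetry we may assume that the zero lies on the great circle used in (17). Extend the frame $(\hat m,e_2)$ to an analytic orthonormal frame nearby, and turn it by a right angle if $\mu_2<0$. The components of $V$ in this frame are local coordinates on $\mathbb S^2$. Put $V(n)=\varepsilon|\mu_2|v$ and $m=\varepsilon e^{i\varphi}$. For bounded $v$, (17) gives
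$$\frac{\Psi-1}{\varepsilon^2|\mu_2|}=\mathrm{const}+\operatorname{Re}(\bar ve^{i\varphi})+\cos2\varphi+O(\varepsilon),$$
and this function is analytic in $(\varepsilon,v,\varphi)$. The first part of Lemma 12 gives one arc with two minimizers, and uniqueness off that arc.

*Near a pole.* By (15) it is enough to treat $e_3$. Identify $n^\perp$ with $\mathbb C$ through the shortest rotation from $e_3$ to $n$. This identification commutes with $\Gamma$. Since $\Psi_2(e_3,\cdot)$ is constant on circles,
$$\Psi(n,\varepsilon e^{i\varphi})=\mathrm{const}-\varepsilon k_1\operatorname{Re}(\overline{n'}e^{i\varphi})+\varepsilon^3\mu_3\cos3\varphi+O\big(\varepsilon|n'|^2+\varepsilon^2|n'|+\varepsilon^4\big)$$
in $C^2$, where the constant depends only on $\varepsilon$.

If $K_1\varepsilon^2\le|n'|=O(\varepsilon)$ with $K_1$ large, the first harmonic dominates and the minimum point is unique. Otherwise put $n'=-\varepsilon^2(\mu_3/k_1)v$, with $v$ bounded, and shift $\varphi$ by $\pi$ if $\mu_3<0$. Then $(\Psi-\mathrm{const})/(\varepsilon^3|\mu_3|)$ satisfies the hypotheses of the second part of Lemma 12. This gives three minimizers at the pole, two on the stated arcs, and one elsewhere. The proof of Theorem 7 is complete. $\square$

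## 6. Conclusions

Consider small displacements from a shape with equal arms, and a ratio $a\notin\mathcal E$. The circle of optimal ellipses of the truncated theory is replaced by at most three exact minimizers. The minimizer is unique except on a finite union of thin surfaces of displacements, bounded in part by the axis of pure rotations. We have not determined whether $\mathcal E$ is empty, and the smallness thresholds are not explicit. Large displacements, and optimization over the initial shape, are not covered.
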